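# On the Number of Atoms Needed by Categorical Distributional Policy Gradient for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional policy gradient (DPG) minimizes a risk measure of the cumulative cost by differentiating the cost distribution. Its categorical version (CDPG) replaces that distribution by one with $N$ equally spaced atoms. For Conditional Value-at-Risk (CVaR), Yu, Xiao and Ying [1] showed that polynomially many atoms preserve the optimal value, and gave conditions under which CDPG finds a stationary point of the discretized problem. This paper determines how many atoms CDPG needs to succeed where exact DPG succeeds. Suppose that exact DPG with step size $\delta$ becomes near-optimal in $T$ steps from every point of a ball, and let $\beta<1/\delta$ bound the curvature of the objective from above. We prove that $O(T(1-\beta\delta)^{-T})$ atoms suffice and that $\Omega((1-\beta\delta)^{-T})$ are necessary. In terms of the description of the problem, no computable number of atoms suffices. The hard instances have one decision state and a unique stationary point, yet the projection traps CDPG forever at a constant optimality gap. Finally, on one fixed instance, the loss of CDPG relative to exact DPG tends to zero with no computable rate.

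## I. Introduction

When rare outcomes are expensive, the expected cost of a policy is a poor measure of its quality. Risk-sensitive reinforcement learning (RL) therefore evaluates the cumulative cost $Z$ of a Markov decision process (MDP) with a risk measure, often CVaR [2]. Policy gradient methods [3] address the resulting problem

$$\min_\theta\ J(\theta):=\mathrm{CVaR}_\alpha(Z\text{ under }\pi_\theta),\tag{1}$$

where $\pi_\theta$ is a parameterized stationary Markov policy. Distributional RL [4], [5] supplies the distributions that these methods need. Building on it, Yu, Xiao and Ying [1] proposed an exact algorithm, DPG, and an implementable one, CDPG, which uses $N$ fixed atoms. They proved that $N=O(\epsilon^{-2})$ atoms change the optimal value by at most $\epsilon$ [1, Lemma 3]. Under regularity assumptions, they also proved that CDPG approaches stationarity for the categorical problem [1, Theorem 3]. Further discretization bounds for CVaR values appear in [6], [7].

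The first guarantee concerns global minima, and the second concerns stationary points. Neither says whether CDPG finds a good policy when exact DPG does. Known failures of CVaR policy gradient, namely suboptimal stationary points [8] and plateaus [9], do not settle this question, because they belong to the true objective. The same is true of the fractal landscapes of chaotic systems [10] and of the lower bound $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ on the iterations of risk-neutral softmax policy gradient [11]. Hardness results for CVaR in weighted MDPs [12] and partially observable MDPs [13] concern exact thresholds. In our examples the optimal policy is known in advance, and the obstruction is created by the categorical projection.

We make three contributions.

- In Section III, we show that every CDPG run ends exactly where some exact run from a nearby starting point ends (Theorem 1). Hence $O(T(1-\beta\delta)^{-T})$ atoms transfer a $T$-step guarantee from DPG to CDPG. This holds in every dimension and without any quantile separation assumption.
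- In Sections IV-A to IV-C, we show that the base of this exponential is optimal (Theorem 2 and Corollary 1). The main tool is Lemma 4: in our MDPs, every long enough stretch of small gradient produces a strict local minimum of the categorical objective, however the grid is aligned.
- In Section IV-D, we show that no computable function of the MDP bounds the required number of atoms, or the number of exact iterations, even when the true objective has a unique stationary point (Theorem 3). Allowing instance-dependent constants does not restore a rate (Theorem 4).

## II. Preliminaries

### A. Markov Decision Processes and CVaR

Let $\mathcal M=(\mathcal S,\mathcal A,P,C,\gamma)$ be a finite MDP with deterministic costs $C(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and a fixed initial state $s_0$. Put $H=1/(1-\gamma)$. A trajectory $\tau=(s_0,a_0,s_1,\dots)$ has cost $Z(\tau)=\sum_k\gamma^kC(s_k,a_k)\in[0,H]$. For $\alpha\in(0,1)$, define

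$$f(\theta,t)=t+\tfrac1\alpha\mathbb E_\theta(Z-t)_+,\qquad J(\theta)=\min_t f(\theta,t).$$

The smallest minimizer is the quantile $q_\theta=\inf\{t:\mathbb P_\theta(Z\le t)\ge1-\alpha\}$ [2]. We write $J^*=\inf_\theta J(\theta)$ and call $\theta$ *$\epsilon$-optimal* if $J(\theta)\le J^*+\epsilon$.

**Assumption 1.** The policy is twice continuously differentiable in $\theta\in\mathbb R^D$. For all $s$ and $\theta$, $\sum_a\|\nabla\pi_\theta(a|s)\|\le L_1$ and $\sum_a\|\nabla^2\pi_\theta(a|s)\|\le L_2$.

### B. Categorical Approximation

The atoms are $z_i=(i-1)\Delta$ for $1\le i\le N$, where $\Delta=H/(N-1)$. The linear projection $\Pi_{\mathcal C}$ sends a point mass at $y\in[0,H]$ to the law with mean $y$ on the two neighboring atoms. Let $b_{c,\gamma}(z)=c+\gamma z$. The projected Bellman equation

$$\eta^s=\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)\,\Pi_{\mathcal C}(b_{C(s,a),\gamma})_\#\eta^{s'}\tag{2}$$

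has a unique solution in probability measures [5]. Let $Z_N\sim\eta^{s_0}$, and define $f_N$, $J_N$ and $q_{N,\theta}$ by replacing $Z$ with $Z_N$.

### C. Exact and Categorical Runs

The update directions of DPG and CDPG [1, Algorithms 1 and 2] are

$$h(\theta)=\nabla_\theta f(\theta,t)\big|_{t=q_\theta},\qquad h_N(\theta)=\nabla_\theta f_N(\theta,t)\big|_{t=q_{N,\theta}}.$$

As in the convergence proof of [1], expectations over trajectories are taken exactly. We also let policy evaluation run to convergence, so the projection is the only source of error.

The objective can have kinks, but its curvature is bounded from above. Call $J$ *$\beta$-semiconcave* if $\frac\beta2\|\theta\|^2-J(\theta)$ is convex. In that case let $\partial J(\theta)$ be the set of $g$ for which $\beta\theta-g$ is a subgradient of this convex function at $\theta$. This set is $\{\nabla J(\theta)\}$ wherever $J$ is differentiable. A point is *stationary* if $0\in\partial J(\theta)$. All proofs are in the appendices.

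**Lemma 1 (Semiconcavity).** Under Assumption 1, $J$ is $\beta$-semiconcave for $\beta=(L_2H^2+2L_1^2H^3)/\alpha$. For every valid semiconcavity constant, $h(\theta)\in\partial J(\theta)$.

**Definition 1 (Runs).** Fix a step size $\delta>0$. An *exact run* satisfies $\theta_{n+1}\in\theta_n-\delta\,\partial J(\theta_n)$. A *CDPG run* satisfies $\theta_{n+1}=\theta_n-\delta h_N(\theta_n)$.

Thus an exact run is a run of DPG with arbitrary tie-breaking at kinks.

## III. A Shadowing Guarantee for CDPG

We first compare the two directions at the same parameter.

**Lemma 2 (Gradient Error).** Under Assumption 1, if $N\ge H+1$, then

$$\sup_\theta\|h_N(\theta)-h(\theta)\|\le\zeta_N:=\frac{6L_1H^2}{\alpha}\,\Delta\log\frac e\Delta .$$

Polynomially many atoms therefore preserve approximate stationarity. Comparing whole runs is harder. The direction $h$ can jump when the quantile jumps, so two arbitrarily close iterates can separate in one step. We instead compare runs backward in time, using the fact that the inverse of a gradient step is Lipschitz. This inverse was used for smooth functions in [14], and shadowing arguments were applied to optimization in [15].

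**Theorem 1 (Shadowing).** Suppose that Assumption 1 holds, $J$ is $\beta$-semiconcave, $0<\beta\delta<1$ and $N\ge H+1$. For every CDPG run $\theta_0,\dots,\theta_T$, there is an exact run $\theta'_0,\dots,\theta'_T$ with

$$\theta'_T=\theta_T,\qquad\|\theta'_0-\theta_0\|\le\frac{\zeta_N}{\beta}(1-\beta\delta)^{-T}.$$

In particular, suppose that every exact run starting within distance $\rho$ of $\theta_0$ is $\epsilon$-optimal at step $T$. Then so is the CDPG run, provided that $\zeta_N\le\beta\rho(1-\beta\delta)^T$.

Since $\zeta_N=O(N^{-1}\log N)$, the theorem asks for a number of atoms exponential in $T$. The next section shows that this is unavoidable, even if CDPG may run forever.

## IV. Lower Bounds on the Number of Atoms

Fix $\alpha,\gamma\in(0,1)$. Section IV-A builds an MDP whose landscape is prescribed by a distribution function. Section IV-B shows when the projection creates a trap in this landscape. Sections IV-C and IV-D choose the distribution function.

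### A. An MDP with One Decision State

**Definition 2 (Admissible Law).** A random variable $X\in[1/8,3/8]$ with distribution function $F$ is *admissible* if:

1. $F(1/8)\ge1/4$, and $F(x)\ge x$ for $x\in[1/8,1]$;
2. $X$ is the $\gamma$-discounted cost of a finite Markov chain with costs in $[0,1]$, started from some initial distribution, that almost surely reaches a zero-cost absorbing state.

Condition 2 holds for every finitely supported law on $[1/8,3/8]$. Let $Q(p)=\inf\{x:F(x)\ge p\}$.

Let $m_0\ge2$ be the least integer such that $g:=\gamma^{m_0}\le1/6$, and put

$$\ell=\frac{g}{4-2g}\le\frac1{22},\quad u_0=\frac{1+3\ell}2,\quad\omega=\frac{\alpha(1-\alpha)}2,\quad\beta=\frac{\gamma^2\omega\ell}{\alpha},\quad\epsilon_0=\frac\beta{128}.\tag{3}$$

These constants depend only on $\alpha$ and $\gamma$. The MDP $\mathcal M(X)$ starts in a zero-cost state and moves to one of four branches.

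| Probability | Branch |
|---|---|
| $2\omega$ | the zero-cost decision state $s_D$ |
| $\omega$ | a state of cost $\gamma u_0$, then the chain of $X$ with its costs multiplied by $\ell$ |
| $\alpha-2\omega$ | a state of cost $\gamma$, then absorption |
| $1-\alpha-\omega$ | absorption |

At $s_D$, action 1 leads to a state of cost $3/4$. Action 0 leads to a state of cost $1$ or a state of cost $0$, with equal probabilities. After this payment the process is absorbed with probability $1/2$. Otherwise it returns to $s_D$ through $m_0-2$ zero-cost states. Actions have no effect at any other state.

A stationary policy is thus described by $p=\pi(1|s_D)$. We use the direct parameterization, flattened near the boundary so that $\theta$ ranges over $\mathbb R$. That is, $p=\sigma(\theta)$, where

- $\sigma(\theta)=\theta$ on $[1/16,15/16]$;
- $\sigma(\theta)=(15+\tanh(16\theta-15))/16$ for $\theta>15/16$;
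- $\sigma(\theta)=1-\sigma(1-\theta)$ for $\theta<1/16$.

Assumption 1 holds with $L_1=2$. Remark 1 treats softmax policies. We write $J(p)$ and $J_N(p)$ for the objectives as functions of $p$.

Finally, set

$$d=\frac{\Delta}{\gamma^2\ell}\ge\frac{22}N,\qquad K=\lceil15H^2\rceil,$$

and let $N_0$ be the least $N$ for which $d\le1/(100K)$. This is below the support size that [1, Lemma 3] prescribes for accuracy $\epsilon_0$.

**Lemma 3 (Landscape Formula).** Let $X$ be admissible and $N\ge N_0$. There is a random variable $X_N$ on a lattice of spacing $d$, whose law does not depend on $p$, such that $\mathbb E[X_N|X]=X$ and $|X_N-X|\le Hd$. Let $F_N$ and $Q_N$ be its distribution and quantile functions. For a constant $v_0$,

$$J(p)=v_0+\beta\int_0^p(y-Q(y))\,dy,\qquad J_N(p)=v_0+\beta\int_0^p(y-Q_N(y))\,dy.\tag{4}$$

The objective $J$ is $\beta$-semiconcave in $\theta$. If $\lambda:=\beta\delta\le1$, then runs started in $[1/16,15/16]$ stay there and satisfy

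$$p_{n+1}=(1-\lambda)p_n+\lambda\bar p_n,\tag{5}$$

where $\bar p_n\in[Q(p_n),Q(p_n+)]$ for exact runs and $\bar p_n=Q_N(p_n)$ for CDPG.

Admissibility gives $Q=1/8$ on $(0,1/4]$ and $Q(p)\le p$ for $p\ge1/8$. So the optimal policy is always $p=1/8$, the constant $\beta$ is the best semiconcavity constant, and

$$J(p)-J^*\ge\epsilon_0\quad\text{for all }p\ge1/4.\tag{6}$$

By (4), $p$ is stationary exactly when $F(p-)\le p\le F(p)$. From now on, $0<\delta\le1/\beta$ and all runs start in $[1/16,15/16]$.

### B. Traps Created by the Projection

**Definition 3 (Trap).** CDPG is *trapped at $N$* if $J_N$ has a strict local minimum $y_N\in[1/4,1/2)$ such that every CDPG run with $p_0\ge1/2$ satisfies $p_n\ge y_N$ for all $n$.

By (6), every iterate of such a run has optimality gap at least $\epsilon_0$. This includes the run from the uniform policy, for every step size up to $1/\beta$.

**Lemma 4 (Flat Stretches Become Traps).** Let $X$ be admissible, $N\ge N_0$ and $a\ge1/4$. Suppose that

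$$0\le F(x)-x\le d/4\quad\text{for all }x\in[a,a+Kd].$$

Then CDPG is trapped at $N$. One may take $y_N$ to be the largest lattice point $y\le1$ with $F_N(y-)<y$, and this point satisfies $y_N\ge a$.

The idea is that a staircase with steps of width $d$ can stay above the diagonal only if it exceeds the diagonal by at least $d/2$ on average. Unbiased rounding cannot supply this excess over a long interval.

### C. A Sharp Exponential Lower Bound

Write $\chi=\log(1/(1-\lambda))$, with $1/\chi=0$ when $\lambda=1$.

**Theorem 2 (Exponential Separation).** Let $N_0\le N_1\le N_2$. There is an MDP $\mathcal M(X)$ with $O(H^2\log(2N_2/N_1))$ states such that:

(a) The optimal policy is the only stationary point of $J$.

(b) For every $\epsilon\in(0,1)$, every exact run is $\epsilon$-optimal at all steps

$$n\ge\frac{\log N_1}{\chi}+\frac{48K}{\lambda}\log\frac{6N_2}{N_1}+\frac{\log(1/\epsilon)}{2\chi}+3.$$

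(c) CDPG is trapped at every $N\in[N_1,N_2]$.

Taking $N_1=N_0$ gives one instance that exact DPG solves in $T$ steps and on which all support sizes from $N_0$ to $e^{\Omega(T)}$ fail. Taking $N_1=N_2$ gives the exact exponent, using only $O(H^2)$ states.

**Corollary 1 (Sharp Exponent).** Let $\beta$ be as in (3), and fix $\delta\in(0,1/\beta)$ and $\epsilon\in(0,\epsilon_0)$. Consider all MDPs, policy classes satisfying Assumption 1 with $L_1\le2$, and initial points $\theta_0$ such that:

- $J$ is $\beta$-semiconcave;
- every exact run starting within distance $1/4$ of $\theta_0$ is $\epsilon$-optimal at step $T$.

Let $N^*(T)$ be the least integer such that, for all these instances and all $N\ge N^*(T)$, the CDPG run from $\theta_0$ has an $\epsilon$-optimal iterate. There are constants $c,C>0$ such that, for all large $T$,

$$c\,(1-\beta\delta)^{-T}\le N^*(T)\le C\,T\,(1-\beta\delta)^{-T}.$$

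At the endpoint $\delta=1/\beta$, the bound in Theorem 2(b) with $N_1=N_2$ does not depend on $N_1$. No number of atoms then suffices, even among instances that exact DPG solves in $O(H^2)$ steps.

### D. No Computable Number of Atoms Suffices

In Theorem 2, $N_2$ is only exponential in the description length of the MDP. One might therefore hope to choose $N$ from that description. Cycles in the chain of $X$ rule this out. In this subsection, $\alpha$ and $\gamma$ are arbitrary rationals in $(0,1)$.

**Theorem 3 (Uncomputable Support Size).** From a deterministic Turing machine, one can construct in polynomial time an MDP $\mathcal M(X)$ with rational data and the following property. If the machine halts on the blank tape after $n\ge1$ steps, then:

(a) The optimal policy is the only stationary point of $J$, and every exact run converges to it. For each $\epsilon>0$ and all sufficiently large $N$, every CDPG run is eventually $\epsilon$-optimal.

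(b) CDPG is trapped at every $N$ with $N_0\le N\le4^n$.

(c) Every exact run with $p_0\ge1/2$ has optimality gap at least $\epsilon_0$ during its first $n$ steps.

Halting times have no computable bound. So even among MDPs satisfying (a), no computable function of the MDP bounds the least $N\ge N_0$ with which CDPG reaches the fixed accuracy $\epsilon_0/2$ from the uniform policy. The same holds for the number of exact iterations. By contrast, two atoms suffice when $\alpha=1$, because the projection preserves means.

The encoding combines classical tools: Post's correspondence problem for infinite words [16], [17], its representation by weighted automata [18], the conversion of signed weights into probabilities [19], and automata that compute real functions [20]. We arrange for the automaton to compute $F(x)-x$, with no unintended zeros and with the flatness that Lemma 4 needs at every scale.

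In Theorem 3, the trap eventually disappears on each fixed instance. The next result, an analogue of Specker's monotone sequence [21], excludes rates with instance-dependent constants.

**Theorem 4 (No Rate on a Fixed MDP).** There is an MDP $\mathcal M(X)$ with rational data such that the following holds for runs from $p_0=1/2$. All exact runs converge to the same policy $p^*$. For $N\ge N_0$, the CDPG run converges to a policy $p_N^*$. The loss $R_N=J(p_N^*)-J(p^*)$ is positive and tends to zero, but no computable function bounds

$$j\mapsto\min\{N\ge N_0:R_N\le2^{-j}\}.$$

For example, $R_N$ is not $O(1/\log\log N)$, although $\sup_p|J_N(p)-J(p)|=O(1/N)$.

**Remark 1 (Softmax Policies).** Suppose that $p$ is the softmax of two logits and $\beta\delta\le8$. One step changes the difference of the logits by $-2\beta\delta\,p_n(1-p_n)(p_n-\bar p_n)$. By the mean value theorem, (5) holds with weight

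$$\lambda_n=2\beta\delta\,p_n(1-p_n)\tilde p(1-\tilde p)\le1$$

for some $\tilde p$ between $p_n$ and $p_{n+1}$. Hence runs stay in $[1/16,15/16]$, where $\lambda_n\ge\beta\delta/150$. Our proofs allow variable weights in $[\lambda,1]$. Theorems 2–4 therefore hold for softmax policies with $\lambda=\beta\delta/150$.

**Remark 2 (The Assumptions of [1]).** Our instances terminate with geometric tails and satisfy Assumption 1 of [1]. They also satisfy its Assumption 2, by Propositions 1 and 2 below, since the mass of an atom is the expectation of a $(1/\Delta)$-Lipschitz function. Quantile separation [1, Assumption 3] holds near $y_N$ but not globally. On a connected parameter set, that assumption forces all policies to have the same categorical quantile.

## V. Conclusions

Polynomially many atoms approximate the values and gradients of static CVaR, but they do not preserve the outcome of gradient descent. The number needed to inherit a $T$-step guarantee is $(1-\beta\delta)^{-T}$ up to a factor of order $T$, and it has no computable bound in terms of the MDP.

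Our lower bounds concern equally spaced atoms and noise-free updates. The traps are shallow, and sampling noise or restarts may escape them. It would be useful to know whether a perturbed form of CDPG can match exact DPG with polynomially many atoms in high dimension. Closing the factor $T$ in Corollary 1 also remains open.

## Appendix I. Properties of the Projection and of Trajectory Expectations

Here a trajectory is any sequence of states and actions, whether or not the MDP can generate it. The first proposition views the projection as randomized rounding, as is done for finite horizons in [6]. We write $W_1$ for the 1-Wasserstein distance.

**Proposition 1.** There are laws $\mu_\tau$ on the atoms, not depending on $\theta$, such that:

1. $Z_N$ has law $\mathbb E_\theta[\mu_\tau]$;
2. $\mu_\tau$ has mean $Z(\tau)$ and is supported within distance $H\Delta$ of $Z(\tau)$;
3. $W_1(\mu_\tau,\mu_{\tau'})\le\gamma^kH$ if $\tau$ and $\tau'$ agree up to $s_k$.

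In particular, $|q_{N,\theta}-q_\theta|\le H\Delta$ and $|J_N-J|\le H\Delta$.

*Proof.* For $y\le y'$ in $[0,H]$, the projections of the point masses at $y$ and $y'$ are stochastically ordered and have means $y$ and $y'$. Their $W_1$ distance is therefore $y'-y$. Hence $\Gamma_c=\Pi_{\mathcal C}(b_{c,\gamma})_\#$ is a $\gamma$-contraction in $W_1$.

Let $c_k=C(s_k,a_k)$. Apply $\Gamma_{c_0}\cdots\Gamma_{c_{n-1}}$ to the point mass at $0$, and let $\mu_\tau$ be the limit as $n\to\infty$. Contraction gives existence of the limit and property 3.

The $n$-th approximation is the law of $\sum_{k<n}\gamma^k(c_k+\xi_k)$, where the rounding errors $\xi_k$ have mean zero and satisfy $|\xi_k|\le\Delta$. This gives property 2.

Finally, $\mu_\tau=\Gamma_{c_0}\mu_{(s_1,a_1,\dots)}$. By the Markov property, the averages of $\mu_\tau$ from the different initial states solve (2). This gives property 1. ∎

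For a function $\varphi$ of the trajectory, let $\mathrm{osc}_k(\varphi)$ be the supremum of $|\varphi(\tau)-\varphi(\tau')|$ over pairs that agree up to $s_k$.

**Proposition 2.** Under Assumption 1, if $\mathrm{osc}_k(\varphi)=O(\gamma^k)$, then $\mathbb E_\theta\varphi$ is twice continuously differentiable, and

$$\|\nabla\mathbb E_\theta\varphi\|\le L_1\sum_{k\ge0}\mathrm{osc}_k(\varphi),\qquad\|\nabla^2\mathbb E_\theta\varphi\|\le\sum_{k\ge0}(L_2+2kL_1^2)\,\mathrm{osc}_k(\varphi).$$

*Proof.* Define $\varphi_k(\tau)$ by replacing the part of $\tau$ after $s_k$ with a fixed sequence. Then $|\varphi-\varphi_k|\le\mathrm{osc}_k(\varphi)$.

First suppose that $\varphi$ depends on finitely many steps, and differentiate the trajectory probabilities by the product rule. Consider a term whose last differentiated factor is $\pi_\theta(a_k|s_k)$. Its weights sum to zero over $a_k,s_{k+1},\dots$, so we may replace $\varphi$ by $\varphi-\varphi_k$ in that term. The norms of the weights sum to at most $L_1$ for one derivative, $L_2$ for two derivatives at time $k$, and $L_1^2$ for each of the $2k$ mixed terms. This proves both bounds.

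In general, $\mathrm{osc}_k(\varphi_n)\le\mathrm{osc}_k(\varphi)$, and for $m\ge n$,

$$\mathrm{osc}_k(\varphi_m-\varphi_n)\le2\min\{\mathrm{osc}_k(\varphi),\mathrm{osc}_n(\varphi)\}.$$

So $\mathbb E_\theta\varphi_n$ and its first two derivatives converge uniformly, and the bounds pass to the limit. ∎

## Appendix II. Proofs

### A. Proofs for Sections II and III

**Proof of Lemma 1.** We have $\mathrm{osc}_k((Z-t)_+)\le\gamma^kH$. By Proposition 2, $\|\nabla^2_\theta f(\theta,t)\|$ is at most the stated $\beta$. So $\frac\beta2\|\cdot\|^2-J$ is a supremum of convex functions.

For any valid $\beta$, this convex function lies above the differentiable function $\frac\beta2\|\cdot\|^2-f(\cdot,q_\theta)$ and touches it at $\theta$. Hence $\beta\theta-h(\theta)$ is a subgradient at $\theta$. ∎

**Proof of Lemma 2.** Fix $\theta$, hold the two quantiles fixed, and put

$$\varphi(\tau)=\int(z-q_{N,\theta})_+\,\mu_\tau(dz)-(Z(\tau)-q_\theta)_+.$$

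Then $h_N(\theta)-h(\theta)=\alpha^{-1}\nabla\mathbb E_\theta\varphi$. Proposition 1 gives $|\varphi|\le2H\Delta$ and

$$\mathrm{osc}_k(\varphi)\le\min\{4H\Delta,\,2\gamma^kH\}.$$

Split the sum at $k_0=\lceil H\log(1/\Delta)\rceil$, where $\gamma^{k_0}\le\Delta$:

$$\sum_k\mathrm{osc}_k(\varphi)\le4H\Delta k_0+2H^2\Delta\le6H^2\Delta\log(e/\Delta).$$

Proposition 2 completes the proof. ∎

**Proof of Theorem 1.** The function $\Phi(\theta)=\frac12\|\theta\|^2-\delta J(\theta)$ is $(1-\beta\delta)$-strongly convex, and $\partial\Phi(\theta)=\theta-\delta\,\partial J(\theta)$. For each $y$ there is thus a unique point $\Psi(y)$ with $y\in\partial\Phi(\Psi(y))$, namely the minimizer of $\Phi-\langle y,\cdot\rangle$. Strong monotonicity of $\partial\Phi$ makes $\Psi$ Lipschitz with constant $(1-\beta\delta)^{-1}$.

Set $\theta'_T=\theta_T$ and $\theta'_n=\Psi(\theta'_{n+1})$. This is an exact run. By Lemma 1,

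$$\theta_n=\Psi(\theta_n-\delta h(\theta_n))=\Psi\big(\theta_{n+1}+\delta(h_N(\theta_n)-h(\theta_n))\big).$$

Put $E_n=\|\theta'_n-\theta_n\|$. Lemma 2 gives $E_n\le(E_{n+1}+\delta\zeta_N)/(1-\beta\delta)$, that is,

$$E_n+\zeta_N/\beta\le\frac{E_{n+1}+\zeta_N/\beta}{1-\beta\delta}.$$

Iterating from $E_T=0$ proves the theorem. ∎

### B. Proofs for Sections IV-A to IV-C

**Proof of Lemma 3.** On the four branches, $Z/\gamma^2$ equals $Y$, $u_0+\ell X$, $1$ and $0$, respectively. Here $Y=Y_0+Y'$, where $Y_0$ is the first payment and $Y'$ is the discounted sum of the later payments. The variables $Y_0$ and $Y'$ are independent, and

$$\mathbb EY_0=\frac{2+p}4,\qquad\mathbb P(Y_0>0)=\frac{1+p}2,$$

$$0\le Y'\le\frac g{1-g}\le\frac15,\qquad\mathbb EY'=\sum_{j\ge1}(g/2)^j\,\mathbb EY_0=\frac{\ell(2+p)}2.$$

Let $u=u_0+\ell x$ with $x\in[-1,2]$, so that $u\in[1/2,2/3]$. Then $Y>u$ exactly when $Y_0>0$. Therefore

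$$2\,\mathbb E(Y-u)_+=\frac{2+p}2+(1+p)\Big(\frac{\ell(2+p)}2-u\Big)=1+\ell-u+\ell\Big(\frac{p^2}2-px\Big).$$

Put $G(x)=\mathbb E(x-X)_+$. On the second branch,

$$\mathbb E(u_0+\ell X-u)_+=u_0+\ell\,\mathbb EX-u+\ell G(x).$$

The excess over $u$ is $1-u$ on the third branch and $0$ on the fourth. When the branches are combined in $f/\gamma^2$, the displayed terms in $u$ have total coefficient $1-(\omega+\omega+\alpha-2\omega)/\alpha=0$. Hence

$$f(\theta,\gamma^2u)=v_0+\beta\big(p^2/2-px+G(x)\big),\tag{7}$$

where $v_0$ depends on $X$ only through its mean.

Now couple $Z_N$ with $Z$ by Proposition 1. Then $|Z_N-Z|/\gamma^2\le Hd\ell\le1/22$. Outside the second branch, $Z/\gamma^2$ is at most $1/5$ or at least $3/4$. So $Z_N$ and $Z$ lie on the same side of $\gamma^2u$. Since rounding is unbiased, these branches contribute equally to $f_N$ and $f$.

On the second branch, define $X_N=(Z_N/\gamma^2-u_0)/\ell$. This variable has the stated properties, and (7) holds for $f_N$ with $G_N(x)=\mathbb E(x-X_N)_+$ in place of $G$.

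The smallest minimizer of $G(x)-px$ is $Q(p)$, and the minimum is $-\int_0^pQ$. The same holds for $G_N$ and $Q_N$. Both minimizers lie in $[1/16,1/2]$, in the interior of $[-1,2]$. By convexity in the threshold, they give the smallest global minimizers of $f$ and $f_N$. This proves (4).

On $[1/16,15/16]$ we obtain $h_N=\beta(p-Q_N(p))$, and the one-sided derivatives of $J$ are $\beta(p-Q(p))$ and $\beta(p-Q(p+))$. This gives (5). The interval is invariant because each step is a convex combination of two of its points.

Finally, $J$ is the minimum of (7) over $x\in[1/8,3/8]$. For such $x$, the second derivative of (7) in $\theta$ is $\beta(\sigma'^2+(\sigma-x)\sigma'')$. This is at most $\beta$, because $0<\sigma'\le1$ and $(\sigma-x)\sigma''\le0$. ∎

In the remaining proofs, the weight in (5) may vary with $n$ within $[\lambda,1]$.

**Proof of Lemma 4.** Jensen's inequality gives $G_N\ge G$. If $|X-x|\ge Hd$, then $X_N$ and $X$ lie in the same closed half-line with endpoint $x$, on which $(x-\cdot)_+$ is affine. Therefore

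$$0\le G_N(x)-G(x)\le Hd\cdot\mathbb P(|X-x|<Hd).\tag{8}$$

Let $L=\lfloor12H^2\rfloor+1$, and take consecutive lattice points $t_0<\dots<t_L$ with $t_0\in[a,a+d)$. Since $H\le L$ and $L+1+H\le K$, these points and the interval $[t_L-Hd,t_L+Hd]$ lie in $[a,a+Kd]$. The hypothesis gives

$$\mathbb P(|X-t_L|<Hd)\le2Hd+d/4\le3Hd.$$

By (8),

$$\int_{t_0}^{t_L}F_N=G_N(t_L)-G_N(t_0)\le\int_{t_0}^{t_L}F+3H^2d^2\le\int_{t_0}^{t_L}x\,dx+\frac{Ld^2}4+3H^2d^2.$$

Suppose that $F_N(t_i-)\ge t_i$ for all $1\le i\le L$. Since $F_N$ is constant between lattice points,

$$\int_{t_0}^{t_L}F_N\ge d\sum_{i=1}^Lt_i=\int_{t_0}^{t_L}x\,dx+\frac{Ld^2}2.$$

The two displays imply $L\le12H^2$, a contradiction. So some $t_i$ satisfies $F_N(t_i-)<t_i$. Also $a\le t_i\le F(t_i)\le1$.

Let $y_N$ be the largest lattice point $y\le1$ with $F_N(y-)<y$. Then $y_N\ge a$. Since $\mathbb P(X_N\ge y_N)>0$, we have $y_N\le3/8+Hd<1/2$. Maximality gives $F_N(y_N)\ge y_N+d$. Thus

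$$F_N(y_N-)<y_N<F_N(y_N),$$

so $Q_N=y_N$ in a neighborhood of $y_N$. By (4), $y_N$ is a strict local minimum of $J_N$. Moreover, $p\ge y_N$ implies $Q_N(p)\ge y_N$. By (5), a run that starts above $y_N$ never falls below it. ∎

**Proof of Theorem 2.** Let $d_1\ge d_2$ be the values of $d$ for $N_1$ and $N_2$. Put

$$\kappa=\frac1{24K},\qquad x_j=\frac14+Kd_2(1+\kappa)^j.$$

Let $m$ be the least integer with $x_m>1/4+2Kd_1$. Then $m=O(H^2\log(2N_2/N_1))$ and $x_{m+1}\le1/4+3Kd_1<3/8$. Define $X$ by

$$Q(p)=\begin{cases}1/8,&p\le x_1,\\x_j,&x_{j+1}<p\le x_{j+2},\quad0\le j<m,\\x_m,&p>x_{m+1}.\end{cases}$$

Thus $F=x_1$ on $[1/8,x_0)$, $F=x_{j+2}$ on $[x_j,x_{j+1})$ for $0\le j<m$, and $F(x_m)=1$. The law is admissible and has $m+2$ atoms. Since $m_0=O(H)$, the state count follows.

*(a)* We have $F(p)=0$ for $p<1/8$ and $F(p-)>p$ for $p\in(1/8,1)$. So $1/8$ is the only stationary point.

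*(b)* An exact run passes through at most three phases.

1. While $p_n>x_{m+1}$, the target $\bar p_n$ is $x_m$, so $p_n-x_m\le(1-\lambda)^n$. Since $x_{m+1}-x_m>2\kappa Kd_1=d_1/12\ge1/N_1$, this phase lasts at most $1+(\log N_1)/\chi$ steps.

2. Suppose that $x_1\le p_n\le x_{m+1}$, and choose $j$ with $x_{j+1}\le p_n<x_{j+2}$. Then $\bar p_n\le Q(p_n+)=x_j$, so
$$p_n-\bar p_n\ge\kappa(x_j-1/4)\ge\tfrac\kappa2(p_n-1/4).$$
Hence $p_{n+1}-1/4\le(1-\lambda\kappa/2)(p_n-1/4)$. The quantity $p_n-1/4$ starts at most at $3Kd_1$, and the phase has ended once it is at most $Kd_2$. As $d_1/d_2\le2N_2/N_1$, this takes at most $1+(48K/\lambda)\log(6N_2/N_1)$ steps.

3. Once $p_n<x_1$, the target is always $1/8$, and the gap equals $\frac\beta2(p_n-1/8)^2$. It is at most $\epsilon$ after at most $1+\log(1/\epsilon)/(2\chi)$ further steps, and remains so.

*(c)* For $x\in[x_j,x_{j+1})$ with $j<m$,

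$$0\le F(x)-x\le x_{j+2}-x_j\le3\kappa(x-1/4).$$

If $N\in[N_1,N_2]$, the interval $[1/4+Kd,1/4+2Kd]$ lies in $[x_0,x_m)$. On it, $F(x)-x\le6\kappa Kd=d/4$. Apply Lemma 4. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1 with $\rho=1/4$, since $\zeta_N=O(N^{-1}\log N)$.

For the lower bound, take $N_1=N_2=N$ and $\theta_0=1/2$ in Theorem 2. The bound in (b) is $(\log N)/\chi+C'$, with $C'$ independent of $N$. So for large $T$, the instance with $N=\lfloor e^{\chi(T-C')}\rfloor$ belongs to the class. CDPG is trapped at this $N$, and $\epsilon<\epsilon_0$. Hence $N^*(T)>N$. ∎

### C. Proofs for Section IV-D

We need two supporting lemmas.

**Lemma 5 (Drift).** Let $X$ be admissible and $p^*\in[1/8,3/8]$. Suppose that $F(p-)>p$ for all $p\in(p^*,1)$. For each $\eta\in(0,1/8)$, every exact run eventually stays at or below $p^*+\eta$. The same holds for every CDPG run once $N$ is large enough.

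*Proof.* The hypothesis gives $Q(p+)<p$ on $(p^*,1)$. The function $p\mapsto Q(p+)$ is upper semicontinuous. Hence $p-Q(p+)\ge c$ on $[p^*+\eta,15/16]$ for some $c>0$.

We have $|Q_N-Q|\le Hd$. So if $Hd\le c/2$, both kinds of run satisfy $\bar p_n\le Q(p_n+)+c/2$. Above $p^*+\eta$, each step then descends by at least $\lambda c/2$. If $p_n\le p^*+\eta$, monotonicity of $Q$ gives $\bar p_n\le p^*+\eta$, and so $p_{n+1}\le p^*+\eta$. ∎

Our machines start on a blank one-way infinite tape and may be nondeterministic. A computation ends when no move applies. A left move from the first cell is not allowed.

**Lemma 6 (Encoding a Machine).** From a machine, one can construct in polynomial time a rational Markov chain whose discounted cost $X$ is admissible and has the following properties.

(i) There is a compact null set $\mathcal K\subset[1/4,5/16]$ such that $F(p-)=F(p)=p$ on $\mathcal K$, and $F(p-)>p$ on $(1/8,1)\setminus\mathcal K$.

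(ii) The set $\mathcal K$ is nonempty exactly when the machine has an infinite computation. If $\mathcal K$ contains a computable point, the machine has a computable infinite computation.

(iii) If some computation has $n\ge1$ steps, there is $\xi\in[1/4,5/16]$ such that

$$0\le F(x)-x\le\frac{x-\xi}{8K}\quad\text{for }\ \xi+\frac{4^{-n}}8\le x<\frac38.\tag{9}$$

For every $\xi\in\mathcal K$, the same inequality holds on $[\xi,3/8)$.

*Proof.* **Step 1: tiles.** We use the standard encoding [16]. Let $\square$ be the blank symbol. A configuration is written with the machine state just before the scanned symbol. Number the following pairs of strings as $(U_i,V_i)$, $1\le i\le k$:

- $(s,s)$ for each tape symbol $s$, and $(\#,\square\#)$;
- $(qs,\ s'q')$ for each right move from $(q,s)$ to $(q',s')$;
- $(s''qs,\ q's''s')$ for each such left move and each tape symbol $s''$.

For a finite or infinite word $w=i_1i_2\cdots$, put

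$$U(w)=U_{i_1}U_{i_2}\cdots,\qquad V(w)=q_0\square\#\,V_{i_1}V_{i_2}\cdots,$$

where $q_0$ is the initial state. A finite word is *valid* if $U(w)$ is a prefix of $V(w)$. Since $|U_i|\le|V_i|$, prefixes of valid words are valid. An infinite word is a *match* if $U(w)=V(w)$.

Suppose that $V(w)=U(w)\,\mathsf c\,\#$ for a configuration $\mathsf c$, as holds for the empty word. A match extending $w$ must next cover $\mathsf c\,\#$ by strings $U_i$. This forces exactly one move tile, copy tiles elsewhere, and the tile $(\#,\square\#)$ at the end. The corresponding strings $V_i$ spell $\mathsf c'\#$, where $\mathsf c'$ is a successor of $\mathsf c$ with one blank appended. Conversely, every move can be tiled in this way.

Thus matches correspond effectively to infinite computations, and a computation with $n$ steps yields a valid word of length $n$.

**Step 2: a potential on words.** Let $r=\gamma^m$, where $m$ is least with $r\le1/(4k)$. Choose an integer $B\ge5/r$ large enough to give all symbols distinct digits in $\{1,\dots,B-2\}$. Write $\langle\cdot\rangle\in[0,1)$ for the value of a string as a base-$B$ fraction. Put $e(w)=\langle U(w)\rangle-\langle V(w)\rangle$. An infinite word satisfies $e(w)=0$ exactly when it is a match.

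For finite $w$ of length $n$, define

$$W(w)=e(w)^2+r^n>0.$$

If $w$ is valid, then $|e(w)|\le B^{-n}$, and so $W(w)\le2r^n$.

With $e=e(w)$, $a=B^{-|U(w)|}$ and $b=B^{-|V(w)|}$, define the row vector

$$\mathbf y(w)=\tfrac16\big(1,\ r^{-n}ea,\ r^{-n}eb,\ r^{-n}a^2,\ r^{-n}ab,\ r^{-n}b^2\big).$$

Let $u_i=\langle U_i\rangle$ and $v_i=\langle V_i\rangle$. Appending $i$ sends $(e,a,b)$ to

$$\big(e+au_i-bv_i,\ aB^{-|U_i|},\ bB^{-|V_i|}\big).$$

Hence $\mathbf y(wi)=\mathbf y(w)A_i$ for a rational block-diagonal matrix $A_i$. Its blocks are the scalar $1$ and a $5\times5$ matrix whose entries have absolute value at most $1/(rB)\le1/5$. So $A_i$ maps the unit $\ell_1$ ball into itself. This ball contains $\mathbf y(\varnothing)$. Expanding the square gives

$$W(wi)-W(w)=r^n\,\mathbf y(w)\cdot\mathbf R_i,\qquad\mathbf R_i=6\,(r-1,\ 2u_i,\ -2v_i,\ u_i^2,\ -2u_iv_i,\ v_i^2).\tag{10}$$

In particular, $|W(wi)-W(w)|\le12r^n$. Put $\mathbf R_0=\mathbf R_{k+1}=0$.

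Let $\mathcal V\subset\mathbb R^6$ consist of $0$ and the twelve signed unit vectors. Every rational point of the unit $\ell_1$ ball is the mean of a rational law on $\mathcal V$. Choose an initial law with mean $\mathbf y(\varnothing)$, and transition laws $P_i(\mathbf v,\cdot)$ with mean $\mathbf vA_i$. The random state $\mathbf v_w$ reached after reading $w$ then has mean $\mathbf y(w)$.

**Step 3: the chain.** Let $\psi_i(x)=(2i-1)r+rx$. The *cells* $I_i=\psi_i([0,1))$ lie in $[0,1/2)$ and have disjoint closures. The rest of $[0,1)$ consists of half-open *gaps* $O_0,\dots,O_k$, listed from left to right. Each gap has length at least $r$.

Let $\kappa=1/\lceil320K/r\rceil$, and cut each gap into $1/\kappa$ equal half-open *slots*. For $\mathbf v\in\mathcal V$, let $\nu_{\mathbf v}$ put mass

$$\kappa\big(|O_i|+\kappa\,\mathbf v\cdot(\mathbf R_{i+1}-\mathbf R_i)\big)$$

at the left endpoint of each slot of $O_i$. These masses are nonnegative because $24\kappa\le r$, and they sum to $1-kr$.

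From $\mathbf v$, the chain does one of two things.

- With probability $\nu_{\mathbf v}(\{x\})$, it pays $x$ and is absorbed.
- With probability $rP_i(\mathbf v,\mathbf v')$, it selects the letter $i$, pays $(2i-1)r$, waits $m-1$ steps at zero cost, and continues from $\mathbf v'$.

Let $X'$ be the discounted cost, with the initial law of Step 2. The chain is absorbed almost surely since $kr\le1/4$. For fixed $\gamma$, its description has polynomial size.

Each letter has probability $r$ regardless of $\mathbf v$. So, with $\psi_w=\psi_{i_1}\circ\dots\circ\psi_{i_n}$, the law of $X'$ is

$$\sum_{w\text{ finite}}r^{|w|}(\psi_w)_\#\,\mathbb E[\nu_{\mathbf v_w}].$$

Each cell $I_w=\psi_w([0,1))$ therefore has mass $r^{|w|}$, equal to its length.

**Step 4: the distribution function.** Define

$$D(x)=\kappa W(\varnothing)+\mathbb P(X'<x)-x,\qquad D^+(x)=\kappa W(\varnothing)+\mathbb P(X'\le x)-x.$$

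We claim that $D=\kappa W(w)$ at both endpoints of $I_w$. This holds for the empty word. Between the left endpoints of $I_w$ and $I_{wi}$, mass minus length equals $\kappa r^{|w|}\mathbf y(w)\cdot\mathbf R_i$. By (10), this is $\kappa(W(wi)-W(w))$. Across $I_{wi}$, mass equals length. The claim follows by induction.

Consider a gap $\psi_w(O_i)$ with $|w|=n$. At its slot endpoints, $D$ interpolates linearly between two values of the form $\kappa W(w)$ or $\kappa W(wi')$. Each slot has length at most $\kappa r^n$ and carries all its mass at its left endpoint. So throughout the gap,

$$0<D(x)\le D^+(x)\le\kappa\big(W(w)+13r^n\big).\tag{11}$$

Every point of $[0,1)$ outside all gaps is the intersection $x(w)$ of the nested cells along an infinite word $w$. Such a point carries no mass. Taking limits along the left endpoints of these cells gives

$$D(x(w))=D^+(x(w))=\kappa\,e(w)^2.\tag{12}$$

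Hence $D\ge0$ on $[0,1]$, with equality exactly at the points $x(w)$ for matches $w$.

Summing the increment bound after (10), and using (11), (12) and $r\le1/4$, we get $D^+\le\kappa(W(w)+18r^{|w|})$ on $I_w$. In particular,

$$D^+\le20\kappa r^{|w|}\quad\text{on }I_w\text{ for every valid }w.\tag{13}$$

Let $w$ be either a valid word of length $n$ or a match. Let $x_w$ be the left endpoint of $I_w$ in the first case, and $x(w)$ in the second. Take $x<1$ with $x\ge x_w+r^n$ in the first case, and with $x>x_w$ in the second.

Let $j$ be the length of the longest prefix of $w$ whose cell contains $x$. The cell of the next prefix has length $r^{j+1}$, contains $x_w$ in its left half, and lies to the left of $x$. Thus $x-x_w\ge r^{j+1}/2$. By (13),

$$D^+(x)\le20\kappa r^j\le\frac{40\kappa}r(x-x_w)\le\frac{x-x_w}{8K}.\tag{14}$$

**Step 5: rescaling.** Define $X$ as the following mixture:

- $X=1/8$ with probability $1/4+\kappa W(\varnothing)/8$;
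- $X=1/4+X'/8$ with probability $1/8$;
- $X=3/8$ otherwise.

The middle case is realized by dividing all costs by $8$ and adding $1/4$ to the first payment, using separate copies of the initial states. For $x=1/4+x'/8$, we have $F(x-)-x=D(x')/8$ when $x'\in[0,1]$, and $F(x)-x=D^+(x')/8$ when $x'\in[0,1)$. So $X$ is admissible.

Let $\mathcal K=\{1/4+x(w)/8:w\text{ is a match}\}$. This set is compact because the matches form a closed set of words. It is null because the cells of level $n$ have total length $(kr)^n$. Properties (i) and (iii) now follow from (11), (12) and (14).

The cells of each level have disjoint closures and rational endpoints, so $w$ can be computed from $x(w)$. Together with Step 1, this proves (ii). ∎

**Proof of Theorem 3.** Take $X$ from Lemma 6. Since the machine halts, $\mathcal K$ is empty.

*(a)* By Lemma 6(i), $1/8$ is the only stationary point. Apply Lemma 5 with $p^*=1/8$. All targets in (5) are at least $1/8$ for exact runs and at least $1/8-Hd$ for CDPG. Both convergence claims follow.

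*(b)* If $N_0\le N\le4^n$, then $d\ge4^{-n}$ and $2Kd<1/16$. So (9) applies on $[\xi+Kd,\xi+2Kd]$, where it gives $0\le F(x)-x\le d/4$. Apply Lemma 4.

*(c)* For $4^{-n}/8\le t<1/16$, inequality (9) gives $F(\xi+t)<\xi+2t$. So $p\ge\xi+2t$ implies $Q(p)>\xi+t$. Since $p_0\ge\xi+1/16$, induction using (5) gives $p_j\ge\xi+2^{-j}/16$ for all $j\le n$. Now use (6). ∎

**Proof of Theorem 4.** We use Kleene's diagonal construction. At stage $n$, the machine guesses a bit $b_n$. It then runs each program $i\le n$ on input $i$ for $n$ steps, and halts if one of them outputs $b_i$.

An infinite computation exists: choose each $b_i$ to differ from the output of program $i$ on input $i$, if there is one. No infinite computation is computable, since a program that computes its bits would agree with them at its own index.

Take $X$ from Lemma 6 and let $p^*=\max\mathcal K$. This point is not computable. By (4) and Lemma 6(i), $J$ is strictly increasing on $[1/8,1)$.

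Since $F(p^*)=p^*$, we have $Q(p)>p^*$ whenever $p>p^*$. Exact runs from $1/2$ therefore stay above $p^*$. By Lemma 5, they converge to it.

For CDPG, $Q_N(1/2)<1/2$. If $Q_N(p_n)\le p_n$, then

$$Q_N(p_{n+1})\le Q_N(p_n)\le p_{n+1}\le p_n.$$

So the run is nonincreasing and has a limit $p_N^*$. Apply Lemma 6(iii) with $\xi=p^*$ and Lemma 4 with $a=p^*+Kd$. For every $N\ge N_0$, they give

$$p^*<y_N\le p_N^*.$$

Thus $R_N>0$. Lemma 5 gives $R_N\to0$.

The rational number $y_N$ is computable from $N$, since (2) is a finite rational linear system with a unique solution in probability vectors. Likewise, $J_N$ is computable at rational arguments. So is $J$, because $|J-J_N|\le H\Delta$.

Suppose that a computable function $\Lambda$ bounds the function in the theorem. Then

$$0\le\min_{N_0\le N\le\Lambda(j)}J(y_N)-J(p^*)\le2^{-j}\quad\text{for all }j,$$

so $J(p^*)$ is computable. We can then compute $p^*$ to any accuracy by searching for close rationals $p'<p''$ in $(1/8,1)$ with $J(p')<J(p^*)<J(p'')$. This is a contradiction. ∎
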